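# Joint Communication and Channel Discrimination with Several Transmitters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$ transmitters that send independent messages over separate memoryless links, without feedback. A common sensor knows the messages and uses the joint echo of the codewords to decide between two channels, under a minimax or Neyman–Pearson criterion. For Gaussian channels, we determine the optimal exponent of the message-averaged discrimination error as a function of the $K$ rates, under an explicit matrix condition that holds at all positive rates when the echo is weak enough. Coherent pilots with independent spherical codes are then optimal. For arbitrary Gaussian parameters, this scheme is within $0.21$ bit per transmitter of optimal, for both the averaged and the worst-case error. For discrete channels that satisfy a degradedness condition, and have a common Chernoff parameter in the minimax case, we obtain a single-letter region for the averaged error in terms of entropic optimal transport.

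## 1 Introduction

The network studied here has $K$ transmitters, $K$ receivers and one sensor. Transmitter $k$ maps its message to a codeword $X_k^n$, which receiver $k$ observes through a noisy link. The codewords also reach the sensor through a single channel $P_\theta(z|x_1,\dots,x_K)$, where $\theta\in\{0,1\}$ is fixed and unknown. The sensor knows the messages and must find $\theta$. One may think of base stations that serve separate users while a central unit processes their superposed reflections from a possible target.

For $K=1$, this is the joint communication and sensing problem of Wu and Joudeh [1]. Its solution rests on the fact that the discrimination error is governed by the type of the codeword, which the encoder can fix. For $K\ge2$, the error is governed by the *joint* type of independently chosen codewords, which no encoder controls. Some message tuples produce echoes that nearly cancel. These tuples are exponentially rare, but they can dominate an error probability that is itself exponentially small.

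The question is whether carefully designed codebooks can avoid such tuples and remain decodable. We identify an explicit range of parameters in which no design improves on pilots and random codes.

### 1.1 Related work

Joudeh and Willems [2] introduced the fixed-state problem and found that a single Gaussian transmitter faces no trade-off. Single-transmitter discrete regions were determined by Wu and Joudeh [1], Chang et al. [3], and Seo and Lim [4]. Several transmitters have been studied for an i.i.d. state under an expected distortion constraint [5–7], where rare message tuples play no role. We know of no published rate–exponent region for several transmitters.

The closest mathematical results concern correlations between large sets or high-entropy distributions. On finite alphabets, they include Marton's sequential coupling [8] and the joint-type bounds of Yu, Anantharam and Chen [9]. In Euclidean space, they include the information-constrained transport inequality of Bai, Wu and Özgür [10], the related soft-minoration bounds of Liu [11], and the Gaussian extremality theorems of Aras and Courtade [12], Nakamura and Tsuji [13], and Courtade and Wang [14].

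The sharp multi-marginal results in this list measure each input by its cardinality or its differential entropy. Cardinality ignores the noise on the link, and the differential entropy of a codebook is $-\infty$. We need sharp bounds in terms of mutual information across a noisy channel.

Our Gaussian proofs use Eldan's stochastic localization [15,16]. Coupling distributions through their driving Brownian motions is a known technique; see Lehec [17] and Courtade, Fathi and Mikulincer [18].

### 1.2 Contribution and comparison

Theorem 1 gives the exact Gaussian trade-off for the averaged error, for any $K$ and any number of sensor antennas, under condition (4). A trade-off appears although there is none for $K=1$. In Example 2, the best exponent at capacity is logarithmic in the echo signal-to-noise ratio (SNR), whereas one transmitter alone obtains a linear exponent.

Theorem 2 drops the condition at a cost of at most $0.21$ bit per transmitter. It also covers the worst-case error adopted in [1]. Theorem 3 gives the discrete region for the averaged error under a degradedness condition. For $K=1$, it recovers the Neyman–Pearson region of [1].

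The achievability arguments are standard, and the contribution lies in the converses. The main tool is Lemma 2, an extremal inequality for independent vectors observed through Gaussian noise.

### 1.3 Notation

Logarithms are natural. We write $\succeq$ for the positive semidefinite order and $\circ$ for the entrywise product. A correlation matrix is a positive semidefinite matrix with unit diagonal. For a $K\times K$ matrix $A$ and a tuple $x=(x_1,\dots,x_K)$ of vectors in $\mathbb R^n$, let
$$A[x]=\sum_{j,k}A_{jk}\langle x_j,x_k\rangle .$$

## 2 Problem Setting

The links $P_{Y_k|X_k}$ and the sensing channels $P_0,P_1$ are memoryless. Every codeword of transmitter $k$ satisfies $\frac1n\sum_i b_k(x_{k,i})\le B_k$. We treat two models.

* **Gaussian.** The inputs are real and $b_k(x)=x^2$. Link $k$ adds Gaussian noise of variance $N_k>0$. Given $x\in\mathbb R^K$, the sensor observes $Z\sim\mathcal N(H_\theta x,I)$, where $H_0,H_1$ are known matrices.
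* **Discrete.** All alphabets are finite and, as in [1], $P_0(z|x)P_1(z|x)>0$ for all $x$ and $z$.

### 2.1 Codes and error probabilities

The messages are independent and uniform on sets of sizes $M_1,\dots,M_K$. Each encoder is a deterministic function of its own message. Let $p_{\mathrm e,n}$ be the largest decoding error probability over all receivers and messages.

For a message tuple $w$, a test has error probabilities $\varepsilon_0$ and $\varepsilon_1$ under $\theta=0$ and $\theta=1$. Under the *minimax* criterion, $\varepsilon_n(w)$ is the least value of $\max\{\varepsilon_0,\varepsilon_1\}$. Under the *Neyman–Pearson* criterion, it is the least $\varepsilon_1$ subject to $\varepsilon_0\le\alpha$, for a fixed $\alpha\in(0,1)$. The average and the maximum of $\varepsilon_n(w)$ over $w$ are denoted by $\varepsilon_n^{\rm av}$ and $\varepsilon_n^{\max}$.

Each case has a per-letter discrimination function $d$. In the Gaussian model,
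$$d(x)=\tfrac12x^{\mathsf T}Gx,\qquad G=c\,(H_1-H_0)^{\mathsf T}(H_1-H_0),$$
with $c=1/4$ for minimax and $c=1$ for Neyman–Pearson.

In the discrete model, $d(x)=D(P_0(\cdot|x)\|P_1(\cdot|x))$ for Neyman–Pearson. For minimax, we assume a *common Chernoff parameter*: one $s^\star\in(0,1)$ minimizes
$$\mu_x(s)=\log\sum_zP_0(z|x)^{1-s}P_1(z|x)^s$$
for every $x$. We then set $d(x)=-\mu_x(s^\star)$.

### 2.2 Rate–exponent region

**Definition 1.** A pair $(R,E)$, with $R=(R_1,\dots,R_K)$, is achievable for the averaged error if, for every $\epsilon>0$ and all large $n$, some code satisfies
$$p_{\mathrm e,n}\le\epsilon,\qquad \tfrac1n\log M_k\ge R_k-\epsilon\ \text{ for all }k,\qquad -\tfrac1n\log\varepsilon^{\rm av}_n\ge E-\epsilon .$$
The largest such $E$ is $E_{\rm av}(R)$. The function $E_{\max}(R)$ is defined in the same way from $\varepsilon_n^{\max}$.

## 3 Main Results

In the Gaussian model, we always take $0<R_k\le\frac12\log(1+B_k/N_k)$. The power needed for rate $R_k$ is $v_k=N_k(e^{2R_k}-1)$. For a nonnegative vector $p$ and a correlation matrix $\rho$, define
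$$q(p,\rho)=\tfrac12\sum_{j,k}G_{jk}\sqrt{p_jp_k}\,\rho_{jk},\qquad L(p)=\min_\rho\Big\{q(p,\rho)-\tfrac12\log\det\rho\Big\}.\tag{1}$$
The objective defining $L(p)$ is strictly convex. Its unique minimizer $\rho^\star(p)$ is positive definite. With $B=(B_1,\dots,B_K)$, let
$$F_{\rm av}(R)=\max_\rho q(B-v,\rho)+L(v),\tag{2}$$
$$F_{\max}(R)=\max_\rho q(B-v,\rho)+\min_\rho q(v,\rho).\tag{3}$$
Both functions are continuous in $R$.

**Theorem 1.** *In the Gaussian model, if*
$$\rho^\star(v)\succeq\operatorname{diag}\big(e^{-2R_1},\dots,e^{-2R_K}\big),\tag{4}$$
*then $E_{\rm av}(R)=F_{\rm av}(R)$. Condition (4) holds at all positive rates if*
$$G_{\rm off}\preceq\operatorname{diag}\bigg(\frac1{N_k}-\Big(\sum_{j\ne k}|G_{jk}|\sqrt{B_j}\Big)^2\bigg),\tag{5}$$
*where $G_{\rm off}$ is $G$ with its diagonal set to zero.*

**Theorem 2.** *In the Gaussian model with arbitrary parameters,*
$$F_{\rm av}(R)\le E_{\rm av}(R)\le F_{\rm av}(R'),\qquad F_{\max}(R)\le E_{\max}(R)\le F_{\max}(R'),$$
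*where $R_k'=R_k+\frac12\log\big(1-e^{-2R_k}+e^{-4R_k}\big)$.*

Thus any exponent achievable at rates $R$ is attained by the scheme behind (2) and (3) at rates $R'$. The loss $R_k-R_k'$ is at most $\frac12\log\frac43$ nats, which is less than $0.21$ bit. It does not depend on $K$, and it vanishes as $R_k\to\infty$.

For the discrete model, the counterpart of $L$ is the entropic optimal transport cost
$$\Phi(\pi_1,\dots,\pi_K)=\min_Q\big\{\mathbb E_Q[d(X)]+D(Q\|\pi_1\times\dots\times\pi_K)\big\},\tag{6}$$
where $Q$ ranges over the joint distributions with marginals $\pi_1,\dots,\pi_K$.

**Definition 2.** The function $d$ is *dominated by the links* if there are a finite set $\mathcal U$ and positive functions $a_k$ with
$$e^{-d(x)}=\sum_{u\in\mathcal U}\prod_k a_k(x_k,u)\tag{7}$$
such that the following holds. For every $k$ and every positive function $h$ on $\mathcal U$, the channel $V(u|x_k)\propto a_k(x_k,u)h(u)$ is a degraded version of $P_{Y_k|X_k}$.

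**Theorem 3.** *In the discrete model, suppose that $d$ is dominated by the links and, in the minimax case, that there is a common Chernoff parameter. Then $(R,E)$ is achievable for the averaged error if and only if*
$$R_k\le I(X_k;Y_k|T)\quad\text{and}\quad\mathbb E[b_k(X_k)]\le B_k\quad\text{for all }k,$$
$$E\le\sum_tP_T(t)\,\Phi\big(P_{X_1|T=t},\dots,P_{X_K|T=t}\big),$$
*for some distribution $P_T\prod_kP_{X_k|T}$ in which $T$ takes at most $2K+2$ values.*

Domination restricts only the interaction between the inputs, as the next result shows. It is proved in the Appendix.

**Proposition 1.** *Noiseless links dominate every $d$. If each link matrix has linearly independent rows, there is a $\delta>0$, depending only on the links, such that $d$ is dominated whenever $\max_x|d(x)-\sum_kd_k(x_k)|\le\delta$ for some functions $d_k$.*

### 3.1 Insights and examples

In (2), each transmitter spends power $v_k$ on data and the rest on a pilot. The designer chooses the correlation between the pilots, which gives the maximum. The correlation between the data words is left to chance. It is near $\rho$ with probability about $(\det\rho)^{n/2}$, and $\rho^\star(v)$ is the correlation that causes most errors.

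The quantity $v_ke^{-2R_k}$ is the minimum mean-square error at receiver $k$ for a Gaussian input of variance $v_k$. Condition (4) therefore says that the harmful correlation can be produced using only the parts of the inputs that the receivers resolve. Decodability constrains exactly these parts.

**Example 1.** Let $K=2$. Then
$$F_{\rm av}(R)=\frac{G_{11}B_1+G_{22}B_2}{2}+|G_{12}|\sqrt{(B_1-v_1)(B_2-v_2)}-\psi\big(|G_{12}|\sqrt{v_1v_2}\big),$$
where
$$\psi(t)=\max_{0\le r<1}\Big\{tr+\tfrac12\log(1-r^2)\Big\}=\frac{\sqrt{1+4t^2}-1}{2}-\frac12\log\frac{1+\sqrt{1+4t^2}}{2}.$$
The maximizer solves $t=r/(1-r^2)$. Condition (4) reads $r^2\le(1-e^{-2R_1})(1-e^{-2R_2})$, or equivalently
$$|G_{12}|\sqrt{N_1N_2}\,\big(2\cosh(R_1-R_2)-e^{-R_1-R_2}\big)\le1.\tag{8}$$

This threshold is sharp in the low-rate limit. Take $N_k=1$, $B_k=b$, and all entries of $G$ equal to $\kappa$. Time division achieves the rates $\frac14\log(1+2b)$ with exponent $\kappa b$. At these rates,
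$$F_{\rm av}=\kappa b+\tfrac12\kappa(1-\kappa)b^2+O(b^3).$$
For $\kappa>1$ and small $b$, time division beats $F_{\rm av}$. For $\kappa<1$ and small $b$, condition (8) holds.

**Example 2.** Let $Z\sim\mathcal N(\theta g\sum_kx_k,1)$ under the minimax criterion, so that all entries of $G$ equal $\kappa=g^2/4>0$. Let $K\ge2$ transmitters have the same power $b$, link noise $N$ and data power $v$.

By symmetry, $\rho^\star$ has an eigenvalue $\lambda$ along the all-ones vector, and its other eigenvalues equal $(K-\lambda)/(K-1)$. Stationarity gives
$$\frac1\lambda=\kappa Kv+\frac{K-1}{K-\lambda},$$
so $\lambda<1$ and $1/\lambda\le1+\kappa Kv$. Hence (4) holds whenever $\kappa KN\le1$. This means that the total echo SNR $Kg^2b$ is at most four times the link SNR $b/N$. In this range,
$$E_{\rm av}=\tfrac12\kappa K^2(b-v)+\tfrac12\log(1+\kappa Kv)+\zeta,\qquad 0\le\zeta\le\tfrac12 .$$
The upper bound on $\zeta$ follows by trying $\lambda=1/(1+\kappa Kv)$ in (1). The lower bound follows from $(K-1)\log\frac{K-\lambda}{K-1}\le1-\lambda$.

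At capacity, the exponent is therefore at most $\frac12+\frac12\log(1+Kg^2b/4)$. A single transmitter at capacity obtains $g^2b/8$. So when both SNRs are high within this range, switching on a second full-rate transmitter makes detection worse, whatever codes are used.

**Example 3.** Let two binary transmitters use $\mathrm{BSC}(p)$ links. Let $Z=\theta(X_1\oplus X_2)\oplus N_Z$ with $N_Z\sim\mathrm{Bern}(r)$ and $0<p\le r<\frac12$. Under the minimax criterion, $e^{-d(x)}$ equals $1$ if $x_1=x_2$ and $2\sqrt{r(1-r)}$ otherwise.

Equation (7) holds with $\mathcal U=\{0,1\}$, taking $a_k(x,u)=\sqrt{1-r}$ for $u=x$ and $\sqrt r$ otherwise. Every channel in Definition 2 then has likelihood ratios between $r/(1-r)$ and $(1-r)/r$, so it is degraded from $\mathrm{BSC}(p)$. Theorem 3 thus gives the whole region whenever the sensor is at least as noisy as the links. At capacity, the inputs must be uniform given $T$, and
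$$E_{\rm av}=-\log\big(\tfrac12+\sqrt{r(1-r)}\big)<\log2 .$$

## 4 Channel Discrimination with Independent Codewords

We first reduce the discrimination error to an additive cost.

**Lemma 1.** *Let $x^{(i)}$ be the $K$ inputs at time $i$ under the message tuple $w$. Uniformly over codes and tuples,*
$$-\log\varepsilon_n(w)=\sum_{i=1}^nd(x^{(i)})+O(\sqrt n).$$

*Proof.* In the Gaussian model, let $\delta^2=\sum_i\|(H_1-H_0)x^{(i)}\|^2$, which is $O(n)$. The two criteria give $\mathsf Q(\delta/2)$ and $\mathsf Q(\delta-\mathsf Q^{-1}(\alpha))$, where $\mathsf Q$ is the Gaussian tail function. The claim follows.

In the discrete Neyman–Pearson case, $\log(P_0^n/P_1^n)$ has mean $\sum_id(x^{(i)})$ and variance $O(n)$ under $\theta=0$. For a suitable constant $c_0$, it lies within $c_0\sqrt n$ of its mean with probability at least $\max\{1-\alpha,(1+\alpha)/2\}$. Accepting $\theta=0$ on this event gives the upper bound on $\varepsilon_n(w)$. Every admissible acceptance region meets the event in $P_0^n$-probability at least $(1-\alpha)/2$, which gives the lower bound.

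For the discrete minimax case, let $P_s\propto P_0^{1-s}P_1^s$ and $D_\theta=\sum_iD(P_s(\cdot|x^{(i)})\|P_\theta(\cdot|x^{(i)}))$. By [19, Theorem 5], restated as [1, Lemma 1], some test has $\varepsilon_\theta\le e^{-D_\theta}$ for both $\theta$, and every test has $\varepsilon_\theta\ge e^{-D_\theta-O(\sqrt n)}$ for at least one $\theta$. At $s=s^\star$, we have $D_0=D_1=\sum_id(x^{(i)})$. ∎

The rest of this section concerns the Gaussian model. We write $X_k\in\mathbb R^n$ for a whole codeword and $Y_k$ for its link output. By Lemma 1, a converse must bound $\mathbb E\,e^{-G[X]/2}$ from below.

### 4.1 Stochastic localization

We use the following standard facts [15,16,20]. Let $X$ have a finitely supported law $P$ on $\mathbb R^n$, and let $\beta$ be a standard Brownian motion in $\mathbb R^n$. Define
$$\pi_\tau(x)\propto P(x)\,e^{\langle x,y_\tau\rangle-\tau\|x\|^2/2},\qquad dy_\tau=m_\tau\,d\tau+d\beta_\tau,\qquad y_0=0,$$
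where $m_\tau$ is the mean of $\pi_\tau$. This equation has a unique strong solution. If $V_\tau$ is the covariance matrix of $\pi_\tau$, then
$$d\pi_\tau(x)=\pi_\tau(x)\langle x-m_\tau,d\beta_\tau\rangle,\qquad dm_\tau=V_\tau\,d\beta_\tau.\tag{9}$$
The random measure $\pi_\tau$ is distributed as the posterior of $X$ given $X+\mathcal N(0,I/\tau)$. The mutual information $\mathcal I(\tau)$ across this channel satisfies
$$\mathcal I(\tau)=\mathbb E\,D(\pi_\tau\|P),\qquad \mathcal I'(\tau)=\tfrac12\mathbb E\operatorname{tr}V_\tau.\tag{10}$$

### 4.2 An extremal inequality

For $\Sigma\succ0$, define
$$\Psi(A,\Sigma)=\tfrac12\Big(\operatorname{tr}(A\Sigma)+\log\det\Sigma-\sum_k\log\Sigma_{kk}\Big).$$

**Lemma 2.** *Let $A\succeq0$ and $\Sigma\succ0$ satisfy $A+\Sigma^{-1}=\operatorname{diag}(\eta_k)$. Put $v_k=\Sigma_{kk}$ and $\Delta_k=v_kN_k/(v_k+N_k)$, and assume that $\Sigma\succeq\Delta=\operatorname{diag}(\Delta_k)$. Then all independent, finitely supported $X_1,\dots,X_K\in\mathbb R^n$ satisfy*
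$$\log\mathbb E\,e^{A[X]/2}\ge n\Psi(A,\Sigma)+\sum_k\nu_k\Big(I(X_k;Y_k)-\frac n2\log\Big(1+\frac{v_k}{N_k}\Big)\Big),\tag{11}$$
*where $\nu_k=(v_k+N_k)(\eta_k-1/v_k)\ge0$.*

*Proof.* We have $\nu_k\ge0$ because $\eta_k\ge(\Sigma^{-1})_{kk}\ge1/v_k$. The idea is to reveal each codeword gradually, up to the SNR of its link, using correlated Brownian motions.

*Step 1: a path of positive semidefinite matrices.* Let $S=\Sigma-\Delta\succeq0$ and $s_k=S_{kk}=v_k^2/(v_k+N_k)$. For $t\in[0,1]$, put
$$\Sigma_t=\Delta+(1-t)S,\qquad J_t=\Sigma_t^{-1},\qquad\gamma_k(t)=(\Sigma_t)_{kk},$$
$$\eta_k(t)=\frac{1+\nu_k}{\gamma_k(t)}-\frac{\nu_k\Delta_k}{\gamma_k(t)^2},\qquad A_t=\operatorname{diag}(\eta_k(t))-J_t .$$
Then $A_0=A$, $A_1=0$, $J_t'=J_tSJ_t$ and $\gamma_k'=-s_k$.

We claim that $A_t\succeq0$ for all $t$. Write $u=1-t$ and assume $u>0$. Since $\eta_k(t)>0$, the claim is equivalent to $\Sigma_t\succeq\operatorname{diag}(1/\eta_k(t))$. After subtracting $\Delta$ and dividing by $u$, this becomes
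$$S\succeq\operatorname{diag}\big(s_k\phi_k(u)\big),\qquad\phi_k(u)=\frac{(1-\nu_k)\Delta_k+us_k}{\Delta_k+(1+\nu_k)us_k}.$$
The inequality holds at $u=1$ because $A\succeq0$. The derivative $\phi_k'(u)$ has the sign of $s_k\Delta_k\nu_k^2\ge0$, so the inequality also holds for $u<1$.

*Step 2: the coupling.* Let $\beta_1,\dots,\beta_K$ be Brownian motions in $\mathbb R^n$ with joint covariance $t\,S\otimes I_n$. The process $\int_0^t\gamma_k^{-1}d\beta_k$ is a standard Brownian motion run on the clock
$$\tau_k(t)=\int_0^t\frac{s_k}{\gamma_k^2}=\frac1{\gamma_k(t)}-\frac1{v_k},\qquad\text{with }\tau_k(1)=\frac1{N_k}.$$
Use it to drive the localization of the law $P_k$ of $X_k$. Denote the resulting measure, mean and covariance at time $t$ by $\pi_k(t,\cdot)$, $m_k(t)$ and $V_k(t)$. With $c_k(t)=\mathbb E\operatorname{tr}V_k(t)$, equations (9) and (10) give
$$dm_k=\frac{V_k\,d\beta_k}{\gamma_k},\qquad I(X_k;Y_k)=\mathbb E\,D(\pi_k(1,\cdot)\|P_k)=\int_0^1\frac{s_kc_k}{2\gamma_k^2}\,dt.\tag{12}$$

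Given all the Brownian paths, draw $\hat X_k\sim\pi_k(1,\cdot)$ independently. Define
$$C_{jk}(t)=\mathbb E\langle\hat X_j-m_j(t),\hat X_k-m_k(t)\rangle,\qquad\Omega_{jk}(t)=\frac{\mathbb E\operatorname{tr}(V_j(t)V_k(t))}{\gamma_j(t)\gamma_k(t)}.$$
Since $\pi_k(t,x)$ is a martingale, $C_{kk}=c_k$. Conditional independence gives
$$C_{jk}(t)=\mathbb E\langle m_j(1)-m_j(t),m_k(1)-m_k(t)\rangle+\mathbf 1[j=k]\,c_k(1).$$
By the Itô isometry, $C'=-S\circ\Omega$.

*Step 3: change of measure.* For each fixed tuple $x$ in the support, let
$$\ell(x)=\sum_{j,k}\int_0^1(J_t)_{jk}\langle x_k-m_k(t),d\beta_j\rangle-\frac12\int_0^1J_t'[x-m(t)]\,dt.$$
As $J'=JSJ$, the second term is half the quadratic variation of the first. The integrands are bounded, so $\mathbb E\,e^{\ell(x)}=1$. Therefore
$$\mathbb E\,e^{A[X]/2}=\mathbb E\bigg[e^{A[\hat X]/2+\ell(\hat X)}\prod_k\frac{P_k(\hat X_k)}{\pi_k(1,\hat X_k)}\bigg].$$
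Jensen's inequality and (12) yield
$$\log\mathbb E\,e^{A[X]/2}\ge\tfrac12\mathbb E\,A[\hat X]+\mathbb E\,\ell(\hat X)-\sum_kI(X_k;Y_k).\tag{13}$$

The stochastic integral in $\ell(x)$ is affine in $x$. To compute its mean at $\hat X$, we may thus replace $\hat X_k$ by its conditional mean $m_k(1)$. The Itô isometry then gives
$$\mathbb E\,\ell(\hat X)=\int_0^1\bigg(\sum_k(J_tS)_{kk}\frac{c_k}{\gamma_k}-\frac12\operatorname{tr}(J_t'C)\bigg)dt.\tag{14}$$

Next, $\mathbb E\,A[\hat X]=A[m(0)]+\operatorname{tr}(AC(0))\ge\operatorname{tr}(A_0C(0))$. Integrating the derivative of $\operatorname{tr}(A_tC(t))$ and using $A_1=0$, we get
$$\mathbb E\,A[\hat X]\ge\int_0^1\bigg(\operatorname{tr}(J_t'C)-\sum_k\eta_k'c_k+\sum_{j,k}(A_t\circ S)_{jk}\Omega_{jk}\bigg)dt.\tag{15}$$

*Step 4: removing the cross terms.* The matrix with entries
$$\mathbb E\operatorname{tr}\Big[\Big(\frac{V_j}{\gamma_j}-I\Big)\Big(\frac{V_k}{\gamma_k}-I\Big)\Big]=\Omega_{jk}-\frac{c_j}{\gamma_j}-\frac{c_k}{\gamma_k}+n$$
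is a Gram matrix. By Step 1 and the Schur product theorem, $A_t\circ S\succeq0$. The trace of the product of these two matrices is nonnegative, that is,
$$\sum_{j,k}(A_t\circ S)_{jk}\Omega_{jk}\ge2\sum_k(A_tS)_{kk}\frac{c_k}{\gamma_k}-n\operatorname{tr}(A_tS).\tag{16}$$

Substitute (12) and (14)–(16) into (13). The terms $\operatorname{tr}(J_t'C)$ cancel. Since $((A_t+J_t)S)_{kk}=\eta_k(t)s_k$, the coefficient of $c_k(t)$ is
$$\frac{\eta_k(t)s_k}{\gamma_k}-\frac{\eta_k'(t)}2-\frac{s_k}{2\gamma_k^2}=\frac{\nu_ks_k}{2\gamma_k^2}.$$
Using (12) once more,
$$\log\mathbb E\,e^{A[X]/2}\ge\sum_k\nu_kI(X_k;Y_k)-\frac n2\int_0^1\operatorname{tr}(A_tS)\,dt.\tag{17}$$

It remains to evaluate the integral. We have
$$\int_0^1\eta_k(t)s_k\,dt=(1+\nu_k)\log\frac{v_k}{\Delta_k}-\frac{\nu_ks_k}{v_k},\qquad\int_0^1\operatorname{tr}(J_tS)\,dt=\log\frac{\det\Sigma}{\det\Delta}.$$
Also $\operatorname{tr}(A\Sigma)=\sum_k(\eta_kv_k-1)=\sum_k\nu_ks_k/v_k$ and $v_k/\Delta_k=1+v_k/N_k$. The integral in (17) therefore equals $\sum_k\nu_k\log(1+v_k/N_k)-2\Psi(A,\Sigma)$, which proves (11). ∎

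### 4.3 A bound without the matrix condition

**Lemma 3.** *Let $X_1,\dots,X_K\in\mathbb R^n$ be independent and finitely supported, with $I(X_k;Y_k)\ge\frac n2\log(1+v_k/N_k)$ for some $v_k>0$. Let $\Sigma\succ0$ have diagonal entries $v_k'=v_k^2/(v_k+N_k)$. If $A\succeq0$ and $A+\Sigma^{-1}$ is diagonal, then*
$$\log\mathbb E\,e^{A[X]/2}\ge n\Psi(A,\Sigma).$$

*Proof.* Write $\Lambda=A+\Sigma^{-1}$ and $a_k=\Lambda_{kk}v_k'\ge1$. Then $I+A\Sigma=\Lambda\Sigma$ and $\operatorname{tr}(A\Sigma)=\sum_k(a_k-1)$.

Let $\xi_1,\dots,\xi_K$ be independent standard Gaussian vectors in $\mathbb R^n$, and put $U_k=\sum_j(A^{1/2})_{kj}\xi_j$. The Gaussian moment generating function gives
$$\mathbb E\,e^{A[X]/2}=\mathbb E_\xi\prod_k\mathbb E_{X_k}e^{\langle U_k,X_k\rangle}.$$
Change the covariance of $\xi$ to $(I+A^{1/2}\Sigma A^{1/2})\otimes I_n$. The relative entropy of this change is $\frac n2(\operatorname{tr}(A\Sigma)-\log\det(\Lambda\Sigma))$. Since $A+A\Sigma A=\Lambda\Sigma\Lambda-\Lambda$, the new law has $U_k\sim\mathcal N(0,\sigma_k^2I)$ with $\sigma_k^2v_k'=a_k(a_k-1)$. By Jensen's inequality,
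$$\log\mathbb E\,e^{A[X]/2}\ge\sum_k\mathbb E\log\mathbb E_{X_k}e^{\langle U_k,X_k\rangle}-\frac n2\big(\operatorname{tr}(A\Sigma)-\log\det(\Lambda\Sigma)\big).$$
It therefore suffices to show, with the index $k$ dropped, that
$$\mathbb E\log\mathbb E_Xe^{\langle U,X\rangle}\ge n\big(a-1-\tfrac12\log a\big).\tag{18}$$

This is trivial if $a=1$. Otherwise, define $r>0$ and $\tau_0$ by
$$r^2=\Big(1-\frac1a\Big)\frac{v}{v+N}=\frac{v\tau_0}{1+v\tau_0}.$$
Then $\tau_0<1/N$ and $\sigma r\sqrt v=a-1$. For $0<\tau\le1/N$, the entropy power inequality applied to $Y+\mathcal N(0,(1/\tau-N)I)$ gives
$$\mathcal I(\tau)\ge\tfrac n2\log(1+v\tau).\tag{19}$$

Let $\omega(\tau)=\sigma\sqrt v/(r(1+v\tau))$. This function is decreasing, and
$$\int_0^{\tau_0}\omega^2\,d\tau=\sigma^2,\qquad\omega(\tau_0)=(a-1)\frac{1-r^2}{r^2}\ge1 .$$
We can thus realize $U$ as $\int_0^{\tau_0}\omega\,d\beta$, where $\beta$ drives the localization of $X$. Jensen's inequality gives $\log\mathbb E_Xe^{\langle U,X\rangle}\ge\langle U,m_{\tau_0}\rangle-D(\pi_{\tau_0}\|P)$. By (9) and (10), the left side of (18) is at least
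$$\int_0^{\tau_0}(2\omega-1)\,\mathcal I'\,d\tau=(2\omega(\tau_0)-1)\,\mathcal I(\tau_0)-2\int_0^{\tau_0}\omega'\,\mathcal I\,d\tau .$$
All coefficients of $\mathcal I$ on the right are nonnegative. Substituting (19) gives the lower bound $n(\sigma r\sqrt v+\frac12\log(1-r^2))$. Since $1-r^2\ge1/a$, this proves (18). ∎

## 5 Proof of Theorems 1 and 2

### 5.1 Achievability

Let $\rho^\circ$ maximize $q(B-v,\rho)$. Choose $e_1,\dots,e_K\in\mathbb R^K$ with
$$\langle e_j,e_k\rangle=\sqrt{(B_j-v_j)(B_k-v_k)}\,\rho^\circ_{jk}.$$
Every codeword of transmitter $k$ begins with the pilot $\sqrt n\,e_k$. Its other $n-K$ entries are drawn uniformly from the sphere of radius $\sqrt{nv_k}$, independently for all codewords. The power constraints hold, and the expected decoding error vanishes at all rates below $\frac12\log(1+v_k/N_k)=R_k$ [21].

If the data parts of a tuple have empirical correlation matrix $\hat\rho$, then
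$$\tfrac12G[X]=n\,q(B-v,\rho^\circ)+n\,q(v,\hat\rho).$$
This is at least $nF_{\max}(R)$ for every tuple.

Over the ensemble, $\hat\rho$ has density $\chi_n(\det\rho)^{(n-2K-1)/2}$ on the bounded set of correlation matrices, where $\chi_n$ grows polynomially in $n$ [22, Section 5.1]. Since $q\ge0$,
$$\mathbb E\,e^{-nq(v,\hat\rho)}\le O(\chi_n)\,e^{-(n-2K-1)L(v)}.$$

By Markov's inequality, there is a code for which the $K$ average decoding errors and the message average of $e^{-G[X]/2}$ are all at most $K+2$ times their ensemble means. Discard the worse half of each codebook. The maximal decoding errors then vanish, and the average of $e^{-G[X]/2}$ grows by a factor of at most $2^K$. Lemma 1 gives $E_{\rm av}\ge F_{\rm av}$ and $E_{\max}\ge F_{\max}$.

### 5.2 Converse

Consider a code as in Definition 1. By Fano's inequality, $I(X_k;Y_k)\ge n(R_k-\delta)$, where $\delta$ is arbitrarily small for small $\epsilon$ and large $n$.

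Take any $\lambda$ with $A=\operatorname{diag}(\lambda_k)-G\succeq0$. Then $\lambda_k\ge0$, so the power constraints give
$$-\frac1n\log\mathbb E\,e^{-G[X]/2}\le\frac12\sum_k\lambda_kB_k-\frac1n\log\mathbb E\,e^{A[X]/2}.\tag{20}$$

For a positive vector $p\le B$, let $\Sigma(p)$ have entries $\sqrt{p_jp_k}\,\rho^\star_{jk}(p)$. Stationarity in (1) shows that $\Sigma(p)^{-1}$ and $G$ agree off the diagonal. Hence $A+\Sigma(p)^{-1}$ is diagonal, and
$$\Psi(A,\Sigma(p))=\tfrac12\sum_k\lambda_kp_k-L(p).\tag{21}$$
The constraint on $\lambda$ is strictly feasible, so semidefinite programming duality gives
$$\inf_{\operatorname{diag}(\lambda_k)\succeq G}\ \tfrac12\sum_k\lambda_k(B_k-p_k)=\max_\rho q(B-p,\rho).\tag{22}$$

*Theorem 1.* Since $\Delta_k=v_ke^{-2R_k}$, condition (4) states that $\Sigma(v)\succeq\Delta$. Lemmas 1 and 2, with (20) and (21), yield
$$E_{\rm av}(R)\le\tfrac12\sum_k\lambda_k(B_k-v_k)+L(v)+\delta\sum_k\nu_k .$$
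The $\nu_k$ do not depend on $n$ or on the code. Letting $\delta\to0$ and then applying (22) gives $E_{\rm av}(R)\le F_{\rm av}(R)$.

To see that (5) implies (4), let $\Sigma=\Sigma(v)$ and $J=\Sigma^{-1}$. Condition (4) is equivalent to $J\preceq\operatorname{diag}(1/v_k+1/N_k)$. Let $g=(G_{jk})_{j\ne k}$, and let the superscript $(k)$ denote deletion of row and column $k$. The Schur complement formula and the inequality $(J^{(k)})^{-1}\preceq\Sigma^{(k)}$ give
$$J_{kk}-\frac1{v_k}=g^{\mathsf T}(J^{(k)})^{-1}g\le g^{\mathsf T}\Sigma^{(k)}g\le\Big(\sum_{j\ne k}|G_{jk}|\sqrt{B_j}\Big)^2 .$$
Since $J=\operatorname{diag}(J_{kk})+G_{\rm off}$, condition (5) suffices.

*Theorem 2.* The power $v_k'=v_k^2/(v_k+N_k)$ corresponds to the rate $R_k'$. Apply Lemma 3 at the rates $R_k-\delta$, use (20)–(22), and let $\delta\to0$. By continuity, $E_{\rm av}(R)\le F_{\rm av}(R')$.

For the worst-case error, every $\kappa>0$ satisfies
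$$\max_we^{-G[x(w)]/2}\ge\big(\mathbb E\,e^{-\kappa G[X]/2}\big)^{1/\kappa}.$$
The same argument applied to $\kappa G$ gives
$$E_{\max}(R)\le\max_\rho q(B-v',\rho)+\min_\rho\Big\{q(v',\rho)-\frac1{2\kappa}\log\det\rho\Big\}.$$
Positive definite matrices are dense among correlation matrices, so the right side tends to $F_{\max}(R')$ as $\kappa\to\infty$. ∎

## 6 Proof of Theorem 3

The objective in (6) equals $\mathbb E_Q[d]+\sum_kH(\pi_k)-H(Q)$. A coupling can be changed slightly to match any nearby marginals, so $\Phi$ is continuous. By compactness and Carathéodory's theorem, the stated region is closed, and allowing $T$ more values does not enlarge it.

### 6.1 Achievability

Divide the block into segments in the proportions $P_T(t)$, and send independent parts of the messages on the segments. On segment $t$, transmitter $k$ uses a random constant-composition code whose type approximates $P_{X_k|T=t}$. We round all letter counts down and fill the spare positions with a cheapest letter, so the cost constraints hold. All rates below $I(X_k;Y_k|T)$ are then achievable [23].

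On a segment of length $m$, independent uniform draws from type classes $\pi_1,\dots,\pi_K$ have joint type $Q$ with probability at most $e^{-mD(Q\|\pi_1\times\dots\times\pi_K)+O(\log m)}$. Summing over $Q$ bounds the mean of $e^{-\sum_id(X^{(i)})}$ by $e^{-m\Phi(\pi_1,\dots,\pi_K)+O(\log m)}$. These bounds multiply across segments. Selection and expurgation proceed as in Section 5.1.

### 6.2 Converse

We construct, for each transmitter, a degraded observation of its codeword. The observations are chosen so that all $K$ of them have the same law.

*One letter.* Fix marginals $\pi_1,\dots,\pi_K$. The minimizer in (6) is positive on the product of their supports. Lagrange multipliers show that it has the form $Q(x)=e^{-d(x)}\prod_k\pi_k(x_k)f_k(x_k)$ with $f_k>0$. Hence
$$\Phi(\pi_1,\dots,\pi_K)=\sum_k\mathbb E_{\pi_k}[\log f_k].\tag{23}$$
Using the factorization (7), define
$$g_k(u)=\sum_x\pi_k(x)f_k(x)a_k(x,u),\qquad r(u)=\prod_kg_k(u),\qquad V_k(u|x)=f_k(x)a_k(x,u)\frac{r(u)}{g_k(u)}.$$
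Since $Q$ has marginal $\pi_k$, the function $V_k(\cdot|x)$ sums to one whenever $\pi_k(x)>0$. For the other $x$, choose $f_k(x)$ so that it does. By Definition 2, $V_k$ is degraded from link $k$. Direct substitution gives
$$\sum_x\pi_k(x)V_k(u|x)=r(u),\qquad\prod_ka_k(x_k,u)=r(u)\prod_k\frac{V_k(u|x_k)}{r(u)f_k(x_k)}.\tag{24}$$

*The whole block.* Let $P_k$ be the law of the codeword $X_k^n$. We build the laws
$$Q_k(x_k^n,u^i)=P_k(x_k^n)\prod_{j\le i}V_{k,j}(u_j|x_{k,j},u^{j-1})$$
by induction on $i$. Given $u^{i-1}$, let $\pi_{k,i}$ be the conditional law of $X_{k,i}$ under $Q_k$. Apply the one-letter construction to $\pi_{1,i},\dots,\pi_{K,i}$ to obtain $f_{k,i}$, $V_{k,i}$ and $r_i$, all of which depend on $u^{i-1}$.

By the first identity in (24), $U^n$ has the same law $r(u^n)=\prod_ir_i(u_i|u^{i-1})$ under every $Q_k$. By (7) and the second identity,
$$\mathbb E\,e^{-\sum_id(X^{(i)})}=\sum_{u^n}r(u^n)\sum_{x_1^n,\dots,x_K^n}\ \prod_k\frac{Q_k(x_k^n|u^n)}{\prod_if_{k,i}(x_{k,i})}.$$
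Jensen's inequality and (23) now give
$$-\log\mathbb E\,e^{-\sum_id(X^{(i)})}\le\sum_i\mathbb E\,\Phi(\pi_{1,i},\dots,\pi_{K,i}).\tag{25}$$

*The rates.* Fix $k$. By degradedness, $Q_k$ can be realized by generating each $U_i$ from $(Y_{k,i},U^{i-1})$ with fresh randomness. Then
$$H(Y_{k,i}|Y_k^{i-1})=H(Y_{k,i}|Y_k^{i-1},U^{i-1})\le H(Y_{k,i}|U^{i-1}).$$
Since the link is memoryless,
$$I(X_k^n;Y_k^n)\le\sum_iI(X_{k,i};Y_{k,i}|U^{i-1}).\tag{26}$$

Let $T=(i,U^{i-1})$ with $i$ uniform on $\{1,\dots,n\}$, and let $P_{X_k|T}=\pi_{k,i}$. The law of $T$ is the same for all $k$. The cost constraints hold because $Q_k$ has marginal $P_k$. Fano's inequality, Lemma 1, (25) and (26) give the inequalities of the theorem up to arbitrarily small terms. Since the region is closed, the proof is complete. ∎

## 7 Concluding Remarks

With several transmitters, the sensing cost of communication includes the chance alignment of independent codewords. Under condition (4) or Definition 2, codes that are reliable on their own links cannot reduce this cost below what the random coding schemes above achieve. The Gaussian converses also hold if the receivers suffer additive interference from the other transmitters, since revealing the other messages restores our model. Achievability need not extend to that case.

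Three questions remain open. The first is the exact Gaussian exponent when (4) fails, where Example 1 shows that other schemes can do better. The second is the exact worst-case exponent, which we determine only up to the gap in Theorem 2. The third is the full trade-off between the two error exponents for the averaged error, where the relevant cost is no longer additive over time.

## Appendix: Proof of Proposition 1

Let $\mathcal U=\mathcal X_1\times\dots\times\mathcal X_K$. For $t\in(0,1)$, the matrix
$$\Gamma_k(x,x')=t\,\mathbf 1[x=x']+\frac{1-t}{|\mathcal X_k|}$$
is positive, stochastic and invertible. Put $\tilde d=d-\sum_kd_k$ and $\varphi=(\Gamma_1\otimes\dots\otimes\Gamma_K)^{-1}e^{-\tilde d}$. Whenever $\varphi>0$, equation (7) holds with
$$a_k(x_k,u)=e^{-d_k(x_k)}\,\Gamma_k(x_k,u_k)\,\varphi(u)^{1/K}.$$

For noiseless links, take $d_k=0$ and $t$ close to $1$. Then $\varphi>0$, and every channel is degraded from a noiseless one.

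For the second claim, each channel in Definition 2 has the form $V(u|x)=r(u)(1+\zeta(x,u))$, where $r\propto h\varphi^{1/K}$ is a distribution,
$$\sum_ur(u)\zeta(x,u)=0,\qquad|\zeta(x,u)|\le\frac{t|\mathcal X_k|}{1-t}.$$
Let $O(y,x)$ be a right inverse of the matrix of link $k$, and set
$$V'(u|y)=r(u)\Big(1+\sum_xO(y,x)\zeta(x,u)\Big).$$
The rows of $V'$ sum to one, and the link followed by $V'$ equals $V$. For small $t$, depending only on the links, $V'$ is nonnegative for every $k$ and $h$. Fix such a $t$. Since $\varphi\equiv1$ when $\tilde d\equiv0$, there is a $\delta>0$ such that $\varphi>0$ whenever $\max_x|\tilde d(x)|\le\delta$. ∎
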